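# A Zero–Half–One Law for Extended Real-Valued Convex–Concave Functions in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $a$ be an extended real-valued convex–concave, or merely quasiconvex–quasiconcave, function on a product of open convex subsets of $\mathbb R^n$ and $\mathbb R^m$. No semicontinuity, properness or boundedness is assumed. Two players choose $x$ and $y$ independently, according to absolutely continuous probability distributions. We prove that, for every real $\alpha$, both the sup–inf and the inf–sup of the probability that $a(x,y)\ge\alpha$ belong to $\{0,\frac12,1\}$. This fails if either player may use singular distributions. As an application, we obtain a necessary and sufficient condition, in terms of pairs of level sets, for the minimax equality with essential infima and suprema.

**Keywords** Minimax theorems · Improper convex–concave functions · Intersection property · Mixed strategies

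**Mathematics Subject Classification** 49K35 · 52A20 · 52A35 · 91A05

## 1 Introduction

The minimax theorem of Sion [1] concerns quasiconvex–quasiconcave functions which are semicontinuous in each variable; see [2, 3] for later developments. Perchet and Vigeral [4] removed semicontinuity for bounded convex–concave functions when one of the two sets is bounded and finite-dimensional. Infinite values were admitted by Syga [5], whose criterion is an intersection property of pairs of supporting functions, and by Ghitri and Hantoute [6], under compactness and semicontinuity assumptions.

When both infinite values occur, convexity of epigraphs and hypographs does not give the minimax equality, even on compact intervals. Example 7.1 of [5] is the convex–concave function

$$
a(x,y)=\begin{cases}+\infty & \text{if exactly one of the numbers } x,y \text{ is negative},\\ -\infty & \text{otherwise.}\end{cases}\tag{1}
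$$

This is the game of matching pennies, which each player can win with probability $\frac12$. In this paper, we ask which other winning probabilities a convex–concave function can produce.

Every finite win–lose game can be encoded in such a function by means of null sets (Example 6.1). We show that, for absolutely continuous strategies in any finite dimensions, the only possibilities are $0$, $\frac12$ and $1$ (Theorem 5.3). A player who can guarantee a positive winning probability can guarantee $\frac12$ (Theorem 5.1). A player who can guarantee more than $\frac12$ has a whole ball of pure strategies which win against almost every pure strategy of the opponent (Theorem 5.2).

The closest results known to us either depend on the dimension or concern linearly ordered strategy sets. By the centerpoint theorem [7], the convex subsets of $\mathbb R^m$ with probability greater than $m/(m+1)$ have a common point. Theorem 5.2 lowers this threshold to $\frac12$ for the level sets of $a$, up to a null set of parameters. For continuous payoffs on compact sets which are convex in $x\in\mathbb R^n$, Bohnenblust, Karlin and Shapley [8] found optimal strategies of the maximizer with at most $n+1$ atoms. Two-point equilibria under convexity assumptions on ordered strategy sets are surveyed in [9]. The existence of a value in infinite win–lose games without convex structure is studied in [10]. We are not aware of an earlier restriction of the above kind on the possible values.

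## 2 Preliminaries

Throughout, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty open convex sets, $n,m\ge1$, and $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$. A *ball* is a closed Euclidean ball $B(c,r)$ with $r>0$. The words *null*, *conull* and *almost every* refer to Lebesgue measure. We use freely that the boundary of a convex set is null, and that a convex set with empty interior lies in a hyperplane.

Our standing assumption is that $a:X\times Y\to\overline{\mathbb R}$ is *quasiconvex–quasiconcave*. This means that, for every $\alpha\in\mathbb R$, all the sets

$$
C_y:=\{x\in X: a(x,y)<\alpha\},\qquad D_x:=\{y\in Y: a(x,y)\ge\alpha\}
$$

are convex. It holds if $a$ is *convex–concave*, i.e., if every $a(\cdot,y)$ has a convex epigraph and every $a(x,\cdot)$ has a convex hypograph.

We fix a level $\alpha\in\mathbb R$ and put $W:=\{(x,y)\in X\times Y:a(x,y)\ge\alpha\}$. The convexity of the sets $C_y$ can be written as

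$$
D_x\subset D_{x_0}\cup D_{x_1}\quad\text{for all } x_0,x_1\in X,\ x\in[x_0,x_1].\tag{2}
$$

Measurability of $a$ does not have to be assumed.

**Proposition 2.1** *The boundary $\partial W$ of $W$ in $X\times Y$ is null. In particular, $a$ is Lebesgue measurable.*

**Proof** Let $X_*:=\{x:\operatorname{int}D_x=\emptyset\}$ and $Y_*:=\{y:\operatorname{int}C_y=\emptyset\}$. Suppose that neither set is covered by finitely many hyperplanes, and let $N:=n+m+1$. Choosing points one at a time, we find $N$ points of $X_*$ with at most $n$ on any hyperplane, and $N$ points of $Y_*$ with at most $m$ on any hyperplane. Of the $N^2$ resulting pairs, at most $Nm$ lie in $W$ and at most $Nn$ lie outside $W$, which is impossible. Hence $X_*$ or $Y_*$ is null. The argument below uses only the convexity of the sets $C_y$ and $D_x$, so by symmetry we may assume that $Y_*$ is null.

Let $Q$ be a countable dense subset of $X$, and take $y\in Y$ outside the null set $Y_*\cup\bigcup_{q\in Q}\partial D_q$. For each $q\in Q$, whether $q\in C_{y'}$ does not depend on $y'$ in some neighborhood of $y$.

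Every $x\in\operatorname{int}C_y$ is an interior point of a simplex with vertices in $Q\cap C_y$. This simplex lies in $C_{y'}$ for $y'$ near $y$, so $(x,y)\notin\partial W$. Since $y\notin Y_*$, we also obtain a nonempty bounded open set $U$ contained in $C_{y'}$ for all $y'$ near $y$.

Now let $x\in X\setminus\operatorname{cl}C_y$. For small $t>0$, the open set $(1-t)x+tU$ misses $C_y$. Take $q\in Q$ in this set. For $(x',y')$ near $(x,y)$, we have $q\in(1-t)x'+tU$, $U\subset C_{y'}$ and $q\notin C_{y'}$. Thus $x'\notin C_{y'}$, and again $(x,y)\notin\partial W$.

The section of the closed set $\partial W$ at $y$ therefore lies in $\partial C_y$, and Fubini's theorem completes the proof. □

Let $\mathcal P(X)$ and $\mathcal P(Y)$ be the sets of absolutely continuous probability measures on $X$ and $Y$.

**Definition 2.1** The *lower* and *upper winning probabilities* at the level $\alpha$ are

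$$
\underline p(\alpha):=\sup_{\nu\in\mathcal P(Y)}\inf_{\mu\in\mathcal P(X)}(\mu\otimes\nu)(W),\qquad
\overline p(\alpha):=\inf_{\mu\in\mathcal P(X)}\sup_{\nu\in\mathcal P(Y)}(\mu\otimes\nu)(W).
$$

We have $\underline p(\alpha)\le\overline p(\alpha)$ and, by Fubini's theorem,

$$
\underline p(\alpha)=\sup_{\nu\in\mathcal P(Y)}\operatorname*{ess\,inf}_{x\in X}\nu(D_x).\tag{3}
$$

Adding boundary points to $X$ or $Y$ would not change these numbers, so openness is only a normalization.

**Remark 2.1** Let $b(y,x):=+\infty$ if $a(x,y)<\alpha$, and $b(y,x):=-\infty$ otherwise. Then $b$ is convex–concave on $Y\times X$, and its lower winning probability at every level is $1-\overline p(\alpha)$. Thus each result on $\underline p$ has a counterpart for $\overline p$.

We need the following special case of the Eilenberg–Montgomery theorem. For convex values it is Kakutani's theorem.

**Theorem 2.1** ([11]) *Let $M\subset\mathbb R^m$ be nonempty, compact and convex. Every set-valued mapping from $M$ to $M$ with closed graph and nonempty contractible values has a fixed point.*

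## 3 Uniform Intersection Properties

**Definition 3.1** Let $k\in\{1,2\}$. The function $a$ has the *uniform intersection property* $(U_k)$ at the level $\alpha$ iff there exist a conull set $X_0\subset X$ and a finite family $\mathcal B$ of balls in $Y$, of a common radius $\rho$, such that $\bigcap_{i=1}^kD_{x_i}$ contains a member of $\mathcal B$ whenever $x_1,\dots,x_k\in X_0$.

The member of $\mathcal B$ may depend on the points $x_i$. Clearly, $(U_2)$ implies $(U_1)$.

**Proposition 3.1** *Property $(U_k)$ holds at the level $\alpha$ if and only if there exist $\nu\in\mathcal P(Y)$, $\delta>0$ and a conull set $X_0\subset X$ such that $\nu(\bigcap_{i=1}^kD_{x_i})\ge\delta$ for all $x_1,\dots,x_k\in X_0$. In particular, $\underline p(\alpha)>0$ implies $(U_1)$, and $\underline p(\alpha)>\frac12$ implies $(U_2)$.*

**Proof** If $(U_k)$ holds, take the uniform distribution on $\bigcup\mathcal B$.

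Conversely, choose a compact convex set $M\subset Y$ with $\nu(M)>1-\delta/2$. By absolute continuity, there is $\delta'>0$ such that $D\cap M$ has volume at least $\delta'$ for every convex $D\subset Y$ with $\nu(D)\ge\delta$. The John ellipsoid of $\operatorname{cl}(D\cap M)$ has volume at least $m^{-m}\delta'$, and its semiaxes do not exceed $\operatorname{diam}M$. Hence $D\cap M$ contains a ball of radius $2\rho$, where $\rho>0$ does not depend on $D$. Take a finite $\rho$-net of $M$, and let $\mathcal B$ consist of those balls of radius $\rho$, centered at its points, which lie in $M$.

The last assertion follows from (3) and the inequality $\nu(D_{x_1}\cap D_{x_2})\ge\nu(D_{x_1})+\nu(D_{x_2})-1$. □

**Example 3.1** Let $X=Y=\mathbb R$.

1. At every level, the function (1) has $(U_1)$ but not $(U_2)$, and $\underline p=\overline p=\frac12$.
2. For $a(x,y)=xy$, the pair $(\underline p(\alpha),\overline p(\alpha))$ equals $(\frac12,1)$ if $\alpha<0$, $(\frac12,\frac12)$ if $\alpha=0$, and $(0,\frac12)$ if $\alpha>0$.
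3. For $a(x,y)=y-x$ this pair is $(0,1)$. Constant functions give $(0,0)$ and $(1,1)$.

Theorem 5.3 will show that no other pair occurs in any finite dimensions.

## 4 Auxiliary Lemmas

Let $\Gamma$ be the closure of $W$ in $X\times Y$. For $x\in X$ put

$$
\Gamma_x:=\{y\in Y:(x,y)\in\Gamma\},\qquad \Omega_x:=\operatorname{int}\{y\in Y: x\notin\operatorname{int}C_y\}.
$$

Whenever $(U_1)$ or $(U_2)$ is assumed, $X_0$, $\mathcal B$ and $\rho$ are as in Definition 3.1. We then denote by $L\subset Y$ the compact set $\operatorname{conv}\bigcup\mathcal B$, by $R$ its diameter, and by $L_0$ the convex hull of the centers of the balls in $\mathcal B$.

**Lemma 4.1**

(a) *If $x_0,x_1\in X$ and $x\in[x_0,x_1]$, then $\Gamma_x\subset\Gamma_{x_0}\cup\Gamma_{x_1}$.*

(b) *For almost every $x\in X$, the set $\Gamma_x\setminus D_x$ is null.*

(c) *If $(U_1)$ holds, then $\Gamma_x\subset\operatorname{cl}\Omega_x$ for every $x\in X$.*

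**Proof** (a) Let $y\in Y\setminus(\Gamma_{x_0}\cup\Gamma_{x_1})$. For some $\varepsilon>0$ and all $y'$ near $y$, the set $C_{y'}$ contains $B(x_0,\varepsilon)$ and $B(x_1,\varepsilon)$, hence also $B(x,\varepsilon)$. So $y\notin\Gamma_x$.

(b) This follows from Proposition 2.1.

(c) Let $(x_j,y_j)\in W$ converge to $(x,y)$. Choose $v_j\to0$ with $x_j\pm v_j\in X_0$. By (2), $y_j\in D_{x_j+v_j}\cup D_{x_j-v_j}$, so we may assume that $x_j\in X_0$. After passing to a subsequence, all the sets $D_{x_j}$ contain the same $B\in\mathcal B$.

Let $0<t<1$. Every point $z$ of the open set $(1-t)y+t\operatorname{int}B$ lies in $(1-t)y_j+tB\subset D_{x_j}$ for large $j$. Hence $x\notin\operatorname{int}C_z$. So this open set lies in $\Omega_x$, and we let $t\to0$. □

The sets $\Gamma_x$ need not be convex. The next lemma shows that nonconvexity already provides the maximizer with a good strategy.

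**Lemma 4.2** *If $(U_1)$ holds, then at least one of the following is true.*

(A) *There are balls $V_1,V_2\subset Y$ such that, for almost every $x$, we have $V_1\subset D_x$ or $V_2\subset D_x$.*

(B) *The set $\Gamma_x$ is convex for every $x\in X$.*

**Proof** Let $G:=\{(z_1,z_2)\in Y\times Y:\operatorname{int}(C_{z_1}\cap C_{z_2})\ne\emptyset\}$.

Suppose that $G$ is not dense. Then it misses a product $O_1\times O_2$ of nonempty open convex subsets of $Y$. Take countable dense sets $Q_i\subset O_i$. Almost every $x$ lies in none of the null sets $C_{z_1}\cap C_{z_2}$ with $z_i\in Q_i$. For such $x$, the set $D_x$ contains $Q_1$ or $Q_2$, and by convexity it contains $O_1$ or $O_2$. This gives (A).

Suppose now that $G$ is dense. Fix $x\in X$, a pair $(z_1,z_2)\in G\cap(\Omega_x\times\Omega_x)$ and a point $u\in\operatorname{int}(C_{z_1}\cap C_{z_2})$. For small $s>0$, the point $x_s:=x+s(x-u)$ lies in $X$. It does not lie in $C_{z_i}$, because otherwise

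$$
x=\frac{x_s+su}{1+s}\in\operatorname{int}C_{z_i}.
$$

Thus $[z_1,z_2]\subset D_{x_s}$, and letting $s\to0$ gives $[z_1,z_2]\subset\Gamma_x$. By Lemma 4.1(c), such pairs $(z_1,z_2)$ approximate every pair of points of $\Gamma_x$. Since $\Gamma_x$ is closed in $Y$, (B) follows. □

**Lemma 4.3** *Assume that $(U_1)$ holds and that all the sets $\Gamma_x$ are convex. Then there is a ball $B(\bar y,r)\subset Y$ such that*

$$
\bar y+w\in\Gamma_x\quad\text{or}\quad\bar y-w\in\Gamma_x\qquad\text{for all } x\in X,\ \|w\|\le r.
$$

**Proof** Put $K_x:=\Gamma_x\cap L$ and $Z:=\bigcap_{x\in X}K_x$. The mapping $x\mapsto K_x$ has closed graph and compact convex values. Since $X_0$ is dense and $\mathcal B$ is finite, every $K_x$ contains a member of $\mathcal B$.

*Step 1. A compact convex set $M\subset L$ which misses $Z$ misses some $K_x$.*

This is a known form of the minimax theorem (cf. [12]), and we include the proof. We may assume that $M\ne\emptyset$. By compactness, $M\cap K_{x_1}\cap\dots\cap K_{x_N}=\emptyset$ for some $x_1,\dots,x_N\in X$. The mapping

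$$
g(y):=\frac{\sum_i\operatorname{dist}(y,K_{x_i})\,x_i}{\sum_i\operatorname{dist}(y,K_{x_i})},\qquad y\in M,
$$

is continuous, and $y\notin K_{g(y)}$ by Lemma 4.1(a). If every $K_x$ met $M$, the mapping $y\mapsto K_{g(y)}\cap M$ would contradict Theorem 2.1.

Taking $M=L$, we see that $Z\neq\emptyset$.

*Step 2. For every affine subspace $F\supset Z$ and every $x\in X$, the set*

$$
T_F(x):=\{c\in F: B(c,\rho)\cap F\subset K_x\}
$$

*is nonempty.*

This is true for $F=\mathbb R^m$. By downward induction on the dimension, it suffices to pass from $F$ to a hyperplane $F'$ of $F$ which contains $Z$. Fix $x_0\in X$. Let $\ell:F\to\mathbb R$ be the signed distance to $F'$, with the sign chosen so that $\ell\ge0$ at some point of $T_F(x_0)$.

Let $0<\eta<\rho$. By Step 1, applied to $\{y\in L\cap F:\ell(y)\ge\eta\}$, there is $x_1\in X$ such that

$$
\ell<\eta\quad\text{on } K_{x_1}\cap F.\tag{4}
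$$

In particular, $\ell<\eta-\rho<0$ on $T_F(x_1)$.

The mapping $T_F$ has closed graph and nonempty convex values in $L$. Consider the set of $x\in[x_0,x_1]$ for which $T_F(x)$ meets $\{\ell\ge0\}$, and the set of those for which it meets $\{\ell\le0\}$. Both sets are closed and nonempty, and they cover the segment. Hence they have a common point $x$, and by convexity there is $c_\eta\in T_F(x)\cap F'$. Lemma 4.1(a) and (4) give

$$
\{y\in B(c_\eta,\rho)\cap F:\ell(y)\ge\eta\}\subset K_{x_0}.
$$

Let $\eta\to0$ along a sequence for which $c_\eta\to c\in F'$. The closed set $K_{x_0}$ then contains $\{y\in B(c,\rho)\cap F:\ell(y)\ge0\}$. Thus $c\in T_{F'}(x_0)$.

*Step 3. Choice of the ball.*

Take $\bar y$ in the relative interior of $Z$, and translate so that $\bar y=0$. Let $A$ be the linear span of $Z$, and choose $\sigma>0$ with $B(0,\sigma)\cap A\subset Z$. Choose $r>0$ such that $B(0,r)\subset Y$ and

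$$
r\le\min\Big\{\frac\rho2,\frac{\sigma\rho}{4R}\Big\}.
$$

Let $x\in X$ and $\|w\|\le r$. If $w\in A$, then $w\in Z\subset K_x$. Otherwise, let $\ell$ be the signed distance to $A$ in $F:=A+\mathbb Rw$. By Step 2, there is $u\in K_x\cap F$ with $|\ell(u)|\ge\rho$. After replacing $w$ by $-w$ if necessary, the number $t:=\ell(w)/\ell(u)$ satisfies $0<t\le r/\rho\le\frac12$. The point $z:=(w-tu)/(1-t)$ lies in $A$, and

$$
\|z\|\le2\Big(r+\frac{rR}\rho\Big)\le\frac{4rR}\rho\le\sigma .
$$

Hence $z\in Z$ and $w=tu+(1-t)z\in K_x$. □

The two remaining lemmas prepare the study of $(U_2)$. We put $\theta:=\rho/(2R)<1$.

**Lemma 4.4** *Let $D,D'\subset\mathbb R^m$ be convex sets which both contain $B(c,\rho)$. Let $\|y-c\|\le R$ and $0<s\le R$. If $B(y,s)\subset D\cup D'$, then $B(y,\theta s)\subset D$ or $B(y,\theta s)\subset D'$.*

**Proof** Put $\lambda:=s/R\le1$. The point $y':=y+\lambda(y-c)$ lies in $B(y,s)$, say in $D$. Since $y=(y'+\lambda c)/(1+\lambda)$, the set $D$ contains the ball with center $y$ and radius $\lambda\rho/(1+\lambda)\ge\theta s$. □

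**Lemma 4.5** *Assume that $(U_2)$ holds.*

(a) *For every $x\in X$, the set $T(x):=\{c\in L_0:B(c,\rho)\subset\Gamma_x\}$ is nonempty and star-shaped.*

(b) *Let $x_0,x_1\in X$, $x\in[x_0,x_1]$, $y\in L_0$ and $0<s\le\rho$. If $B(y,s)\subset\Gamma_x$, then $B(y,\theta^2s)\subset\Gamma_{x_0}$ or $B(y,\theta^2s)\subset\Gamma_{x_1}$.*

**Proof** Fix $x\in[x_0,x_1]$; for (a) take $x_0=x_1=x$. We first write $\Gamma_x$ as a union of two convex sets.

Let $Q$ be a countable dense subset of $\Omega_x$. For $q\in Q$ we have $x\notin\operatorname{int}C_q$, so there is $e_q\ne0$ such that

$$
\langle e_q,x'-x\rangle\le0\quad\text{for all } x'\in C_q.\tag{5}
$$

Choose $v\in\mathbb R^n$ such that $\langle e_q,v\rangle\ne0$ for all $q\in Q$, and such that none of the points

$$
x\pm v/j,\qquad x_0\pm v/j,\qquad x_1\pm v/j\qquad(j=1,2,\dots)
$$

belongs to $X\setminus X_0$. Almost every $v$ has these properties. For large $j$, all six points lie in $X_0$. By $(U_2)$, there are an infinite set $J$ of such indices and a ball $B(c_0,\rho)\in\mathcal B$ contained in $D_{x+v/j}\cap D_{x-v/j}$ for all $j\in J$. Define

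$$
D^\pm:=Y\cap\bigcap_{j\in J}\operatorname{cl}D_{x\pm v/j}.
$$

These sets are convex and closed in $Y$, and they lie in $\Gamma_x$. By (5), a point $q\in Q$ belongs to $D^+$ if $\langle e_q,v\rangle>0$, and to $D^-$ otherwise. Lemma 4.1(c) now gives

$$
\Gamma_x=D^+\cup D^-,\qquad B(c_0,\rho)\subset D^+\cap D^-.\tag{6}
$$

(a) By (6), $c_0\in T(x)$. If $c\in T(x)$ and $\|w\|\le\rho$, then one of the sets $D^\pm$ contains both $c+w$ and $c_0+w$, and hence the segment between them. Therefore $[c_0,c]\subset T(x)$.

(b) By (6) and Lemma 4.4, one of the sets $D^\pm$, say $D^+$, contains $B(y,\theta s)$. By (2),

$$
B(y,\theta s)\subset\operatorname{cl}D_{x_0+v/j}\cup\operatorname{cl}D_{x_1+v/j}\qquad\text{for } j\in J.
$$

By $(U_2)$, the two sets on the right contain a common member of $\mathcal B$. Applying Lemma 4.4 again, we find $i\in\{0,1\}$ such that $B(y,\theta^2s)\subset\operatorname{cl}D_{x_i+v/j}$ for infinitely many $j$. This ball lies in $Y$, and hence in $\Gamma_{x_i}$. □

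## 5 Main Results

In this section and the next, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ remain nonempty, open and convex.

**Theorem 5.1** *Let $a:X\times Y\to\overline{\mathbb R}$ be quasiconvex–quasiconcave and $\alpha\in\mathbb R$. Then the four statements below are equivalent.*

(i) $\underline p(\alpha)>0$.

(ii) *Property $(U_1)$ holds at the level $\alpha$.*

(iii) *There are balls $B(y_1,r),B(y_2,r)\subset Y$, possibly equal, such that*

$$
\max\{a(x,y_1+w),\,a(x,y_2-w)\}\ge\alpha\quad\text{for almost every } (x,w)\in X\times B(0,r).
$$

(iv) $\underline p(\alpha)\ge\frac12$.

**Proof** (i) ⇒ (ii) This is contained in Proposition 3.1.

(ii) ⇒ (iii) We apply Lemma 4.2. In case (A), let $y_1,y_2$ be the centers of $V_1,V_2$, and let $r$ be the smaller radius. In case (B), take $y_1=y_2=\bar y$ and $r$ from Lemma 4.3, and use Lemma 4.1(b).

(iii) ⇒ (iv) Let $\nu_i$ be the uniform distribution on $B(y_i,r)$. Then $\nu_1(D_x)+\nu_2(D_x)\ge1$ for almost every $x$. We take $\nu=\frac12(\nu_1+\nu_2)$ in (3).

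(iv) ⇒ (i) is trivial. □

**Theorem 5.2** *Let $a:X\times Y\to\overline{\mathbb R}$ be quasiconvex–quasiconcave and $\alpha\in\mathbb R$. Then the four statements below are equivalent.*

(i) $\underline p(\alpha)>\frac12$.

(ii) *Property $(U_2)$ holds at the level $\alpha$.*

(iii) *There is a ball $B\subset Y$ such that, for almost every $x\in X$, we have $a(x,y)\ge\alpha$ for all $y\in B$.*

(iv) $\underline p(\alpha)=1$.

**Proof** Proposition 3.1 gives (i) ⇒ (ii), and (iii) ⇒ (iv) ⇒ (i) is clear. It remains to prove (ii) ⇒ (iii).

For $y\in L_0$ and $0<s\le\rho$ we have $B(y,s)\subset Y$. Put

$$
N(y,s):=\{x\in X:B(y,s)\not\subset\Gamma_x\},\qquad\varepsilon:=\theta^{2n}\rho .
$$

The sets $N(y,s)$ increase with $s$. By Lemma 4.5(b), a segment with endpoints in $N(y,\theta^2s)$ lies in $N(y,s)$. By induction on $k\le n$, every convex combination of $k+1$ points of $N(y,\varepsilon)$ lies in $N(y,\theta^{-2k}\varepsilon)$. Carathéodory's theorem yields

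$$
\operatorname{conv}N(y,\varepsilon)\subset N(y,\rho).\tag{7}
$$

Suppose that $N(y,\varepsilon)\ne\emptyset$ for all $y\in L_0$. Then the relatively open sets $\{y\in L_0:x\in N(y,\varepsilon)\}$, $x\in X$, cover $L_0$. Choose a finite subcover, given by points $x_i$, and a continuous partition of unity $(\lambda_i)$ subordinate to it. By (7), the continuous mapping $g(y):=\sum_i\lambda_i(y)x_i$ satisfies $g(y)\in N(y,\rho)$. In other words,

$$
y\notin T(g(y))\quad\text{for all } y\in L_0 .
$$

However, $y\mapsto T(g(y))$ has closed graph, and its values are nonempty and contractible by Lemma 4.5(a). This contradicts Theorem 2.1.

Hence there is $y\in L_0$ with $B(y,\varepsilon)\subset\Gamma_x$ for all $x\in X$. By Lemma 4.1(b), for almost every $x$ the convex set $D_x$ contains almost all of this ball, and so it contains $B(y,\varepsilon/2)$. □

**Theorem 5.3** (Zero–half–one law) *Let $a:X\times Y\to\overline{\mathbb R}$ be quasiconvex–quasiconcave. For every $\alpha\in\mathbb R$,*

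$$
\underline p(\alpha)\in\{0,\tfrac12,1\}\qquad\text{and}\qquad\overline p(\alpha)\in\{0,\tfrac12,1\}.
$$

*The outer supremum and the outer infimum in Definition 2.1 are attained, each by the average of the uniform distributions on two balls, which may coincide.*

**Proof** Theorem 5.1 excludes $0<\underline p(\alpha)<\frac12$, and Theorem 5.2 excludes $\frac12<\underline p(\alpha)<1$. Statements (iii) of these theorems provide an optimal $\nu$ when $\underline p(\alpha)$ is $\frac12$ or $1$. If $\underline p(\alpha)=0$, every $\nu$ is optimal. The assertions about $\overline p(\alpha)$ follow by Remark 2.1. □

## 6 Minimax Theorems for Convex–Concave Functions

The next two theorems apply, in particular, to every convex–concave function $a:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$. The first one has the form of Theorem 7.1 of [5], but concerns essential infima and suprema. The proof in [5] uses the concavity inequality under the convention $+\infty+(-\infty)=+\infty$. That inequality is stronger than convexity of the hypograph, and the function (1) does not satisfy it. It is not needed here.

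**Theorem 6.1** *Let $a:X\times Y\to\overline{\mathbb R}$ be quasiconvex–quasiconcave. The equality*

$$
\operatorname*{ess\,sup}_{y\in Y}\operatorname*{ess\,inf}_{x\in X}a(x,y)=\operatorname*{ess\,inf}_{x\in X}\operatorname*{ess\,sup}_{y\in Y}a(x,y)
$$

*holds if and only if $a$ has property $(U_2)$ at every real level smaller than the right-hand side.*

**Proof** Denote the left-hand side by $\underline v$ and the right-hand side by $\overline v$.

Let $\alpha<\underline v$ be real. The set $S$ of those $y$ for which $C_y$ is null has positive measure. By Fubini's theorem, $S\setminus D_x$ is null for almost every $x$. Hence $\alpha\le\overline v$ and $\underline p(\alpha)=1$. This shows that $\underline v\le\overline v$, and that $(U_2)$ holds at all levels below $\underline v$.

Conversely, $(U_2)$ at the level $\alpha$ implies $\underline v\ge\alpha$, by Theorem 5.2(iii). Both implications follow. □

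The second theorem describes the situation in which each player can guarantee a positive winning probability. Each of them then has a pair of points which win on opposite sides of a hyperplane, as in (1).

**Theorem 6.2** *Let $a:X\times Y\to\overline{\mathbb R}$ be quasiconvex–quasiconcave and $\alpha\in\mathbb R$.*

(a) *If $\underline p(\alpha)>0$, there exist $y_1,y_2\in Y$ and a nonconstant affine function $h$ on $\mathbb R^n$ such that, for all $x\in X$,*

$$
a(x,y_1)\ge\alpha\ \text{ if } h(x)>0,\qquad a(x,y_2)\ge\alpha\ \text{ if } h(x)<0 .
$$

(b) *If $\overline p(\alpha)<1$, there exist $x_1,x_2\in X$ and a nonconstant affine function $h'$ on $\mathbb R^m$ such that, for all $y\in Y$,*

$$
a(x_1,y)<\alpha\ \text{ if } h'(y)>0,\qquad a(x_2,y)<\alpha\ \text{ if } h'(y)<0 .
$$

(c) *If both assumptions hold, then $\underline p(\alpha)=\overline p(\alpha)=\frac12$.*

**Proof** (a) By Theorem 5.1(iii) and Fubini's theorem, there are points $y_1,y_2\in Y$ for which $C_{y_1}\cap C_{y_2}$ is null. If both sets have interior points, their interiors are disjoint. We separate them, so that $h\le0$ on $C_{y_1}$ and $h\ge0$ on $C_{y_2}$. Otherwise, one of the sets lies in a hyperplane $\{h=0\}$, and we use the corresponding point twice.

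(b) follows from (a) and Remark 2.1, and (c) follows from Theorem 5.3. □

The following examples show that absolute continuity is essential. Let $S_n:=[0,+\infty[^n\,\setminus\{0\}$. For $x\in S_n$, let $i(x)$ be the index of the first nonzero coordinate of $x$. For $x,x'\in S_n$ and $0<t<1$ we have

$$
i(tx+(1-t)x')=\min\{i(x),i(x')\}.
$$

Hence $\{x\in S_n:i(x)\in I\}$ is convex for every set $I$ of indices. Note also that a quasiconvex–quasiconcave function with values in $\{\pm\infty\}$ is convex–concave.

**Example 6.1** Let $(M_{ij})$ be any $n\times m$ matrix with entries $\pm\infty$. The function

$$
a(x,y):=\begin{cases}M_{i(x)\,i(y)} & \text{if } x\in S_n,\ y\in S_m,\\ +\infty & \text{if } x\notin S_n,\ y\in S_m,\\ -\infty & \text{if } y\notin S_m\end{cases}
$$

is convex–concave on $\mathbb R^n\times\mathbb R^m$. Points outside $S_n$ and $S_m$ are dominated strategies. Thus, if all Borel probability measures are admitted in Definition 2.1, both winning probabilities equal the value of the win–lose game given by $(M_{ij})$.

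Take $n=m$ and $0\le k\le n$, and let $M_{ij}=+\infty$ exactly when $j-i$ is congruent modulo $n$ to one of $0,\dots,k-1$. The value is then $k/n$. So every rational number in $[0,1]$ occurs.

**Example 6.2** Define a convex–concave function on $\mathbb R^3\times\mathbb R$ by

$$
a(x,y):=\begin{cases}-\infty & \text{if } x\in S_3 \text{ and } y\notin\,]i(x)-1,i(x)[,\\ +\infty & \text{otherwise.}\end{cases}
$$

If $\nu$ is absolutely continuous but $\mu$ is arbitrary, both winning probabilities equal $\frac13$. Exchanging the players as in Remark 2.1 gives the value $\frac23$ when only $\nu$ is arbitrary. Hence absolute continuity cannot be dropped for either player.

Moreover, $(U_1)$ holds here with $X_0=X$, yet no two points $y_1,y_2$ satisfy $\max\{a(x,y_1),a(x,y_2)\}\ge\alpha$ for all $x$. So the exceptional hyperplane in Theorem 6.2(a) cannot be removed.

## 7 Conclusions

For extended real-valued quasiconvex–quasiconcave functions on finite-dimensional open convex sets, the lower and upper winning probabilities in absolutely continuous strategies take only the values $0$, $\frac12$ and $1$. All six pairs with $\underline p\le\overline p$ already occur on $\mathbb R\times\mathbb R$, so higher dimensions add no new ones. If both players can guarantee a positive winning probability, the game has the value $\frac12$ of matching pennies. In the same setting, the minimax equality with essential infima and suprema is characterized by an intersection property of pairs of level sets.
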